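# Replaying the Seed: Optimal Paired Audits of Rényi Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box audit of Rényi differential privacy (RDP) trains models with and without a canary, and its analysis treats the two samples as independent. We ask what can be certified when each pair of runs shares a random seed and the audit must remain valid for every private implementation. We determine the required number of runs, up to universal constants, for every implementation, and show that Donsker–Varadhan (DV) critics always attain it. Even an auditor that knows the code and chooses all of its randomness can certify only the divergence that survives a contamination of order $1/n$, where $n$ is the number of runs. Our main result is an auditor that only replays seeds and nearly reaches this limit whenever the canary never raises its own loss and the loss has a monotone likelihood ratio. For the Gaussian mechanism at a small privacy level $\varepsilon$, replay lowers the cost of detecting a constant-factor violation from $\Theta(1/\varepsilon)$ runs to $\Theta(1/\sqrt\varepsilon)$.

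## 1 Introduction

Guarantees for private learning are commonly stated in RDP [18], and audits check them by running the training code. Kim, Varshney and Alabi [12] audit RDP by fitting a DV critic to a canary's losses. Each iteration of their procedure trains one model with the canary and one without. Their objective is built from one expectation under each output law, so its population value does not depend on how the two runs are coupled. This suggests a question: *how many runs does a valid RDP audit need if the two runs of each iteration use the same seed?*

**The cost of independent runs.** If a mechanism has RDP level $\varepsilon$, then $\Omega(1/\varepsilon)$ independent runs are needed to see that it leaks at all. Small budgets are therefore expensive to audit. At the smallest budget in [12], about $0.156$, the MNIST estimate is $0.115\pm0.080$.

**Black-box validity.** A shared seed can cancel most of this noise, but it can also mislead. A one-time pad is perfectly private, although its two outputs under a shared key always differ. An implementation may also behave differently on rare seeds. We require validity however the code uses its seed.

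**Our approach: paired DV payoffs.** We linearize the DV objective into a payoff for each pair of runs. Its mean depends only on the two marginal laws, while its variance depends on the coupling. **We prove the following.**

(i) For every implementation, the optimal number of paired runs is determined by the variance and range of the best payoff (Theorem 3.2).

(ii) Full control of the seed removes the variance term and leaves the range term. For a known mechanism, the saving is at most a square root (Theorem 3.4).

(iii) One auditor, with no knowledge of the mechanism, certifies the monotone-critic divergence that survives a contamination of about $1/n+\sqrt{\pi/n}$. Here $\pi$ is the probability that the canary raises its own loss under a shared seed (Theorem 3.5). Both terms are necessary (Proposition 4.3).

(iv) Many standard implementations have $\pi=0$ (Proposition 4.1). For the Gaussian mechanism we find the optimal rate jointly in the privacy level and the size of the violation (Theorem 4.2).

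### 1.1 Related Work

Black-box RDP lower bounds have been obtained from density estimates [15] and from variational formulas [13, 12], the latter building on [19, 4]. Koskela [14] gives distribution-free bounds for trade-off curves. These analyses use independent samples, as does the minimax bound of [12], and so they are subject to the $1/\varepsilon$ barrier. One-run audits [21] save runs by inserting many canaries, whereas we keep one fixed pair of datasets.

Sharing randomness is the classical method of common random numbers, where monotonicity is known to help [10]. For binary outputs and a claim of perfect privacy, our problem is McNemar's [17]. The closest work in privacy is DP-Finder [3]. It shares randomness to estimate the pure-DP loss of one event, with an interval based on a normal approximation. Grey-box testing also replays executions, but inspects internal state [8]. Seeds shared between target and shadow models can inflate an audit [22]. Our critics avoid this by scoring one output at a time. We know of no earlier optimality theory for audits with seed access.

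We use Hellinger testing against convex hypotheses, due to Le Cam and Birgé [5], and Huber's least favorable pair for contamination [11].

## 2 Preliminaries and Background

### 2.1 Rényi Divergence and DV Payoffs

Fix $\alpha>1$. Let $P,Q$ be laws on a standard Borel space $\mathcal X$, with densities $p,q$ and ratio $r=p/q$. Put
$$F(p,q)=p^\alpha q^{1-\alpha}-\alpha p+(\alpha-1)q\ \ge 0 .$$
We measure leakage by
$$\Delta(P,Q)=e^{(\alpha-1)\max\{D_\alpha(P\|Q),\,D_\alpha(Q\|P)\}}-1=\max\Big\{\int F(p,q),\int F(q,p)\Big\}.$$
The pair satisfies $(\alpha,\varepsilon)$-RDP exactly when $\Delta(P,Q)\le\Delta_0:=e^{(\alpha-1)\varepsilon}-1$.

**Definition 2.1 (Payoffs).** For a bounded measurable critic $T:\mathcal X\to\mathbb R$, let
$$u_T=\alpha\big(e^{(\alpha-1)T}-1\big),\qquad v_T=-(\alpha-1)\big(e^{\alpha T}-1\big).$$
Its *forward payoff* is $z(x,y)=u_T(x)+v_T(y)$, and its *backward payoff* is $z(x,y)=v_T(x)+u_T(y)$. A *payoff* is a finite convex combination of such functions. We write $\|z\|=\sup|z|$.

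Maximizing the mean forward payoff over constant shifts of $T$ gives $e^{\alpha(\alpha-1)V(T)}-1$, where $V$ is the DV objective of [12].

**Lemma 2.2.** For every coupling $\Pi$ of $P$ and $Q$, we have $\sup_z\mathbb E_\Pi z=\Delta(P,Q)$. Every payoff satisfies $\|z\|=-\inf z$.

*Proof.* The function $T\mapsto pu_T+qv_T$ has derivative $\alpha(\alpha-1)e^{(\alpha-1)T}(p-e^Tq)$. Hence
$$pu_T+qv_T\le F(p,q),\quad\text{with equality if }p=e^Tq. \tag{1}$$
Integrating gives $\mathbb E_\Pi z\le\Delta(P,Q)$. For the reverse inequality, clip $\pm\log r$ to $[-m,m]$ and use monotone convergence as $m\to\infty$. Finally, (1) at $p=q=1$ gives $u_T+v_T\le0$. Thus $z(x,y)\le-z(y,x)$. ∎

### 2.2 Implementations and Seed Access

Fix a dataset $D$ and its neighbor $D'$ containing the canary. An *implementation* is a measurable function $M$ of the dataset and a random seed $\omega$. Let $\Pi$ be the law of
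$$(X,Y)=\big(M(D',\omega),\,M(D,\omega)\big),$$
and let $P,Q$ be its marginals. Write $\Delta=\Delta(P,Q)$. We call $M$ *private* if $\Delta\le\Delta_0$.

We assume that seeds have randomness to spare. That is, $\omega$ contains an independent uniform coordinate $U\in[0,1)$ that $M$ ignores and other implementations may read. In particular, every law on $\mathcal X^2$ arises from some implementation.

An auditor makes $n$ runs on each dataset, with one of three kinds of access.

- **Fresh:** all seeds are independent and unseen.
- **Replay:** seeds are unseen and shared in pairs, so the auditor receives $n$ independent draws from $\Pi$.
- **Control:** the auditor chooses every seed, adaptively.

### 2.3 Hypothesis Testing

Fix $\beta\le1/16$ and write $\ell=\log(1/\beta)$. An auditor is *valid* if it rejects each private implementation with probability at most $\beta$.

For a non-private $M$, let $N_{\rm fresh}$, $N_{\rm rep}$ and $N_{\rm ctl}$ be the least $n$ at which some valid auditor of that kind rejects $M$ with probability at least $1-\beta$. These auditors may be tailored to $M$. By simulation, $N_{\rm ctl}\le N_{\rm rep}\le2N_{\rm fresh}$.

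Let $\mathrm{BC}(\Pi,\Pi')=\int\sqrt{d\Pi\,d\Pi'}$. Since $\sqrt{1+t}\ge1+t/2-t^2/2$ for $t\ge-1$,
$$1-\mathrm{BC}(\Pi,\Pi')\le\tfrac12\chi^2(\Pi'\|\Pi). \tag{2}$$

**Lemma 2.3 (Two-point bound).** If $1-\mathrm{BC}(\Pi,\Pi')\le h\le0.3$, then testing $\Pi$ against $\Pi'$ with both errors at most $\beta$ takes at least $\ell/(5h)$ draws.

*Proof.* Data processing gives $(1-h)^n\le2\sqrt\beta\le\beta^{1/4}$. Also $-\log(1-h)\le1.2h$. ∎

### 2.4 Black-Box Auditing Algorithm

Suppose the output is a real score, such as the negative of the canary's loss. Call a payoff *monotone* if it is the forward payoff of a nondecreasing critic or the backward payoff of a nonincreasing critic. Then
$$z(x,y)=\phi(x)-\phi(y)-k,\qquad k=-(u_T+v_T)\ge0,$$
with $\phi$ nondecreasing. In the forward case, $\phi=u_T$ and $k$ is evaluated at $y$. In the backward case, $\phi=-u_T$ and $k$ is evaluated at $x$. Split $z=A_z-B_z$, where
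$$A_z=(\phi(x)-\phi(y))_+,\qquad B_z=(\phi(y)-\phi(x))_++k .$$

> **Algorithm 1: Auditing by replay**
>
> 1. For $i=1,\dots,n$, draw a seed, train on $D'$ and on $D$ with that seed, and record the scores $(X_i,Y_i)$.
> 2. Set $\lambda=\log(128n^2/\beta)/n$. With bars denoting sample means, compute
> $$\widehat\Delta=\sup_{z\text{ monotone},\ 0<\tau\le1/2}\Big\{(1-\tau)\overline{A_z}-\frac{\overline{B_z}}{1-\tau}-\frac{10\lambda\|z\|}{\tau}\Big\}.$$
> 3. Return $\widehat\varepsilon=\log(1+\widehat\Delta)/(\alpha-1)$.

For a fixed direction and a fixed $\tau$, step 2 is a concave maximization over the values of $\phi$ at the $2n$ scores.

## 3 Theoretical Results

The longer proofs are in Appendix A. Constants are universal unless a dependence on $\alpha$ is indicated.

### 3.1 Confidence Bounds from Paired Runs

For a payoff with positive *gap* $g(z)=\mathbb E_\Pi z-\Delta_0$, define its *cost* as
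$$c_\Pi(z)=\frac{\operatorname{Var}_\Pi z}{g(z)^2}+\frac{\|z\|}{g(z)}\ \ge1 .$$

**Proposition 3.1.** Let $\mathcal Z$ be a class of at most $e^d$ payoffs. Let $n\ge2$ and $L=d+\log(2/\beta)$, and let $s_z^2$ be the sample variance of $z$. For every implementation, with probability at least $1-\beta$,
$$\max_{z\in\mathcal Z}\Big\{\bar z-s_z\sqrt{2L/n}-\frac{5\|z\|L}{n-1}\Big\}\le\Delta .$$
If $n\ge CL\,c_\Pi(z)$ for some $z\in\mathcal Z$ with positive gap, then the left side exceeds $\Delta_0$ with probability at least $1-\beta$.

*Proof.* The pairs are i.i.d., and $z$ takes values in an interval of length $2\|z\|$. By the empirical Bernstein inequality [16, Theorem 4], each term of the maximum exceeds $\mathbb E_\Pi z$ with probability at most $\beta e^{-d}$. A union bound and Lemma 2.2 give the first claim.

Now fix $z$ and put $\sigma^2=\operatorname{Var}_\Pi z$. By [16, Theorem 10], $s_z\le\sigma+2\|z\|\sqrt{2L/(n-1)}$ with probability at least $1-\beta/2$. Combining this with Bernstein's inequality, the term for $z$ is at least $\mathbb E_\Pi z-C'(\sigma\sqrt{L/n}+\|z\|L/n)$ with probability at least $1-\beta$. ∎

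### 3.2 The Sample Complexity of Replay

A replay auditor could apply any joint statistic to its pairs. Once the best payoff is known, this freedom gains only a constant factor.

**Theorem 3.2 (DV payoffs are optimal).** For every non-private implementation,
$$\frac{\ell}{15}\,\inf_z c_\Pi(z)\ \le\ N_{\rm rep}\ \le\ C\ell\,\inf_z c_\Pi(z),$$
where the infimum is over payoffs with positive gap.

### 3.3 The Limit of Seed Access

The range term of the cost does not depend on the coupling. To interpret it, define the divergence that survives contamination,
$$\Delta^\delta=\inf_{P_1,Q_1}\Delta\big((1-\delta)P+\delta P_1,\ (1-\delta)Q+\delta Q_1\big),$$
and let $\delta^*=\inf\{\delta:\Delta^\delta\le\Delta_0\}$. The function $\Delta^\delta$ is nonincreasing in $\delta$. It vanishes once $\delta/(1-\delta)\ge\mathrm{TV}(P,Q)$, because both laws can then be contaminated to a common law. Lemma 2.2 gives, for every payoff,
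$$\Delta^\delta\ \ge\ J_\delta(z):=(1-\delta)\,\mathbb E_\Pi z-\delta\|z\|. \tag{3}$$
Thus $0<\delta^*\le1/2$ for a non-private implementation.

**Lemma 3.3.** Suppose $0<\delta/(1-\delta)<\mathrm{TV}(P,Q)$. Choose $0<a<1<b<\infty$ with
$$\int(aq-p)_+=\int(p/b-q)_+=\frac{\delta}{1-\delta},$$
and let $e^T$ be $r$ clipped to $[a,b]$. Then $\Delta^\delta$ is attained by a pair with ratio $e^T$. Equality holds in (3) for the forward payoff of $T$ or the backward payoff of $-T$.

*Proof.* The levels $a,b$ exist by continuity. Following Huber [11], set
$$\bar p=(1-\delta)\max(p,aq),\qquad\bar q=(1-\delta)\max(q,p/b).$$
These are contaminations of $P$ and $Q$, with $P_1$ carried by $\{r<a\}$ and $Q_1$ carried by $\{r>b\}$. They satisfy $\bar p=e^T\bar q$.

By (1), one of the two payoffs has mean $\Delta(\bar P,\bar Q)$ under the coupling $(1-\delta)\Pi+\delta(P_1\times Q_1)$. Both payoffs increase with $T(x)$ and decrease with $T(y)$. Under $P_1\times Q_1$ they therefore equal their infimum, which is $-\|z\|$. Hence $\Delta(\bar P,\bar Q)=J_\delta(z)$, and (3) completes the proof. ∎

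**Theorem 3.4 (Square-root limit).** If $\Delta^\delta\le\Delta_0$, then every valid auditor with seed control rejects $M$ with probability at most $\beta(1-\delta)^{-2n}$. Moreover, for every non-private implementation,
$$N_{\rm ctl}\asymp\frac{\ell}{\delta^*},\qquad N_{\rm fresh}\le\frac{C\ell}{(\delta^*)^2}.$$

Take $\delta=1/(4n)$ and $\Delta_0=\Delta^\delta$. It follows that every valid lower confidence bound for $\Delta$, even with seed control, is at most $\Delta^{1/(4n)}$ with probability at least $1-2\beta$.

### 3.4 Reaching the Limit by Replay

For real scores, define the *inversion probability* and the class-restricted version of $\Delta^\delta$:
$$\pi=\Pr[X<Y],\qquad\Delta^\delta_\uparrow=\sup_{z\text{ monotone}}J_\delta(z).$$
We set $\Delta_\uparrow^\delta=\Delta^\delta=0$ for all $\delta\ge1/2$. By (3), $0\le\Delta^\delta_\uparrow\le\Delta^\delta$. By Lemma 3.3, **$\Delta^\delta_\uparrow=\Delta^\delta$ whenever $r$ is nondecreasing.**

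**Theorem 3.5 (Main theorem).** For every implementation with real scores, the following holds with probability at least $1-\beta$. Simultaneously for all $\gamma\in(0,1/2]$, Algorithm 1 satisfies
$$(1-\gamma)\,\Delta_\uparrow^{\delta}\ \le\ \widehat\Delta\ \le\ \Delta,\qquad\text{where}\quad\delta=C_\alpha\left(\frac{\log(n/\beta)}{\gamma n}+\sqrt{\frac{\pi\log(n/\beta)}{n}}\right).$$

The algorithm is not told $\pi$, $\gamma$ or a critic. If $\pi=0$ and $r$ is nondecreasing, it comes within a factor $1-\gamma$ of an auditor that knows the code and chooses the seeds. It uses $O_\alpha(\log(n/\beta)/\gamma)$ times as many runs. A tailored auditor can drop the factor $\log n$.

**Corollary 3.6.** If $\gamma\in(0,1/2]$, $\delta>0$ and $\Delta_0<(1-\gamma)\Delta^\delta_\uparrow$, then
$$N_{\rm rep}\le C_\alpha\,\ell\Big(\frac1{\gamma\delta}+\frac{\pi}{\delta^2}\Big).$$

## 4 Results for Standard Mechanisms

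### 4.1 Implementations without Inversions

For a general output space, the sufficient statistic $p/(p+q)$ can serve as the score. Its likelihood ratio is nondecreasing, and by Lemma 3.3 it preserves $\Delta^\delta$.

**Proposition 4.1.** We have $\pi=0$ in each of the following cases.

(a) The output is $f(D)+Z$, where $Z$ has a positive log-concave density on $\mathbb R^m$, and the score is $p/(p+q)$.

(b) The output space is finite, the output is sampled by the Gumbel-max rule, and the score is $p/(p+q)$.

(c) The model minimizes the sum of the training losses plus any seed-dependent perturbation, and the score is the negative canary loss.

(d) The mechanism is DP-SGD [1] with summed gradients, a linear loss and sampling coins attached to the records, and the score is the negative canary loss.

*Proof.* (a) Let $\nu$ be the density and $v=f(D')-f(D)$. Then
$$\frac{r(X)}{r(Y)}=\frac{\nu(Z)^2}{\nu(Z+v)\,\nu(Z-v)}\ge1 .$$

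(b) Here $X$ maximizes $p(i)/E_i$ and $Y$ maximizes $q(i)/E_i$, for shared exponential variables $E_i$. Multiplying the two optimality inequalities gives $p(X)q(Y)\ge p(Y)q(X)$. This is the counterfactual stability of [20].

(c) Adding the two optimality inequalities cancels every term except the canary's loss.

(d) The two models differ by a nonnegative multiple of the canary's negative gradient. ∎

Case (a) includes Gaussian and Laplace noise. By (b), every mechanism with finitely many outputs has an implementation without inversions, for all pairs of datasets at once. Case (c) includes objective perturbation [9] and needs no convexity.

### 4.2 The Gaussian Mechanism

Let $Y\sim\mathcal N(-\mu/2,1)$ and $X=Y+\mu$. After an affine rescaling, this is the score of full-batch DP-SGD with a linear loss. Its true RDP level is $\varepsilon_1=\alpha\mu^2/2$.

**Theorem 4.2.** Let $0<\mu\le1$, and let the claim be $\varepsilon=(1-\gamma)\varepsilon_1$ with $0<\gamma\le1/2$. Up to factors depending only on $\alpha$,
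$$N_{\rm fresh}\asymp\frac{\ell}{\gamma^2\varepsilon_1},\qquad N_{\rm rep}\asymp\ell\left(\frac1{\gamma^2}+\frac{\sqrt{\log(1/\gamma)}}{\gamma\sqrt{\varepsilon_1}}\right).$$
The second term of $N_{\rm rep}$ is also a lower bound for $N_{\rm ctl}$. For $\gamma=1/2$, Algorithm 1 rejects with probability at least $1-\beta$ once $n/\log(n/\beta)\ge C_\alpha/\sqrt{\varepsilon_1}$.

### 4.3 Tightness of the General Bound

**Proposition 4.3.** Let $0<\mu\le1/4$, $0\le\pi\le1/4$ and $0<\gamma\le1/2$. Let $\Pi_\mu$ be the law on $\{0,1\}^2$ with
$$\Pi_\mu(1,0)=\pi+\mu,\qquad\Pi_\mu(0,1)=\pi,\qquad\Pi_\mu(0,0)=\Pi_\mu(1,1).$$
Let $\Delta_0$ be the leakage of $\Pi_{(1-\gamma)\mu}$, and put $\delta=\gamma\mu/4$. Then $\Pi_\mu$ satisfies $\Delta_0<(1-\gamma/2)\Delta^\delta_\uparrow$, and
$$N_{\rm rep}\ge c\,\ell\Big(\frac1{\gamma\delta}+\frac\pi{\delta^2}\Big).$$

*Proof.* The marginals are Bernoulli with means $(1\pm\mu)/2$. Their leakage is convex in $\mu$ and zero at $0$. The pair in Lemma 3.3 has the same form, with parameter $\mu-\delta(1+\mu)\ge(1-\gamma/2)\mu$. Hence
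$$\Delta_0/\Delta_\uparrow^\delta\le\frac{1-\gamma}{1-\gamma/2}<1-\gamma/2 .$$
For the lower bound,
$$\chi^2(\Pi_{(1-\gamma)\mu}\|\Pi_\mu)=\gamma^2\mu^2\Big(\frac1{\pi+\mu}+\frac1{1-2\pi-\mu}\Big)\le\frac{3\gamma^2\mu^2}{\pi+\mu}.$$
Now apply (2) and Lemma 2.3. ∎

### 4.4 Discussion

**Unknown mechanisms.** The square-root limit compares auditors that are tailored to the mechanism. Without that knowledge, the saving can be unbounded. Suppose the outputs are $Z$ and $Z+v$, where $Z\sim\mathcal N(0,I_m)$, $\|v\|=\mu$ and the direction of $v$ is unknown. With fresh seeds, even distinguishing this from $v=0$ takes $\Omega(\sqrt m/\mu^2)$ runs [2].

One replayed pair reveals $v$. Projecting later outputs onto that first difference is valid for every implementation, since later seeds are independent of the first. The replay bound of Theorem 4.2 therefore holds in every dimension.

**Large budgets.** Contaminating each law with the other gives a pair with RDP level at most $\log(1/\delta)$. By Theorem 3.4, no form of seed access reliably certifies more than $\log(4n)$.

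**Scope.** We do not bound $\pi$ for DP-SGD on nonlinear networks, although the pairs themselves estimate it. An implementation can also defeat replay by using disjoint parts of its seed on the two datasets. The audit then remains valid and loses only the saving. We report no experiments, and our constants are not optimized.

## 5 Conclusion

Sharing a seed is sound for DV audits, and DV payoffs are optimal among all uses of the resulting pairs. The limit of any seed access is the Rényi divergence that survives contamination of order $1/n$. For many standard implementations, replay alone nearly reaches that limit. It remains open whether the factor $\log n$ in Theorem 3.5 can be reduced, and how large the inversion probability is in deep learning.

## Appendix A: Omitted Proofs

### A.1 Proof of Theorem 3.2

The upper bound is Proposition 3.1 with a single payoff. We prove the lower bound.

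**Step 1: Distance to privacy.** Let $h$ be the infimum of $1-\mathrm{BC}(\Pi,\Pi')$ over laws $\Pi'$ whose marginals satisfy the claim. The average of $\Pi$ and its transpose has equal marginals, so $h\le1-2^{-1/2}<0.3$. Lemma 2.3 gives $N_{\rm rep}\ge\ell/(5h)$. It suffices to find, for each $\rho\in(0,h)$, a payoff of cost at most $3/\rho$.

**Step 2: One payoff for a whole ball.** Since $\mathcal X$ is standard Borel, we may give it a compact metric topology with the same Borel sets. The affinity $\mathrm{BC}$ is concave and weakly upper semicontinuous. So
$$\mathcal B=\{\Pi':\mathrm{BC}(\Pi,\Pi')\ge1-\rho\}$$
is convex and weakly compact.

Every $\Pi'\in\mathcal B$ violates the claim. By Lemma 2.2, some payoff has mean greater than $\Delta_0$ under $\Pi'$. We may take it to be continuous, by approximating its critics in $L^1$ of the two marginals with uniformly bounded continuous functions. By compactness, finitely many continuous payoffs $z_1,\dots,z_m$ suffice for all of $\mathcal B$.

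The set $\{(\mathbb E_{\Pi'}z_j)_j:\Pi'\in\mathcal B\}$ is compact, convex and disjoint from $(-\infty,\Delta_0]^m$. A strictly separating functional has nonnegative weights. Normalizing them gives a continuous payoff $z$ with
$$\mathbb E_{\Pi'}z>\Delta_0\qquad\text{for all }\Pi'\in\mathcal B. \tag{4}$$
Write $g=g(z)>0$ and $\sigma^2=\operatorname{Var}_\Pi z$.

**Step 3: The range.** Mix $\Pi$, with weight $\rho$, with a point mass at a minimizer of $z$. The mixture has affinity at least $\sqrt{1-\rho}$ with $\Pi$, so it lies in $\mathcal B$. By (4) and Lemma 2.2, $(1-\rho)g>\rho(\|z\|+\Delta_0)$. Hence $\|z\|/g\le1/\rho$.

**Step 4: The variance.** If $\sigma^2<2g\|z\|$, then Step 3 gives $\sigma^2/g^2\le2/\rho$. Otherwise,
$$d\Pi'=\Big(1-\frac g{\sigma^2}(z-\mathbb E_\Pi z)\Big)\,d\Pi$$
is a probability law with $\mathbb E_{\Pi'}z=\Delta_0$. By (4), it lies outside $\mathcal B$. Then (2) gives $\rho<g^2/(2\sigma^2)$. In both cases $c_\Pi(z)\le3/\rho$. ∎

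### A.2 Proof of Theorem 3.4

**Step 1: Hiding the contamination.** By monotonicity of $\Delta^\delta$ and a limit from above, we may assume that $\delta$ is rational. Let $P_1,Q_1$ attain $\Delta^\delta$. Split $[0,1)$ into $K$ equal intervals, with $\delta K$ an integer. Let $E$ be the union of $\delta K$ of them, chosen uniformly at random.

Define $M_E$ to agree with $M$ when $U\notin E$. When $U\in E$, it samples from $P_1$ on $D'$ and from $Q_1$ on $D$, using the position of $U$ within its interval. Every $M_E$ is private.

The auditor's transcript against $M$ is independent of $E$ and touches at most $2n$ intervals. If $E$ misses them, the transcript against $M_E$ is the same. Averaging over $E$ gives
$$\beta\ \ge\ \Pr[\text{reject }M]\cdot\binom{K-2n}{\delta K}\Big/\binom K{\delta K}.$$
The ratio tends to $(1-\delta)^{2n}$ as $K\to\infty$, which proves the first claim. Letting $\delta\downarrow\delta^*$ and using $\delta^*\le1/2$ gives
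$$N_{\rm ctl}\ge\frac{\log((1-\beta)/\beta)}{4\delta^*}.$$

**Step 2: Upper bounds.** For $0<\delta<\delta^*$, Lemma 3.3 provides a payoff with $J_\delta(z)>\Delta_0$. Hence $g(z)>\delta\|z\|$. Its cost under $P\times Q$ is at most $\delta^{-2}+\delta^{-1}$, and Proposition 3.1 bounds $N_{\rm fresh}$.

Let $(X',Y')$ be the outputs of any private implementation on the same seed as $(X,Y)$. Then
$$g(z)\le\mathbb E[z(X,Y)-z(X',Y')]\le2\|z\|\Pr[(X,Y)\ne(X',Y')].$$
So every private implementation differs from $M$ on at least a $\delta/2$ fraction of seeds. The auditor draws $\lceil2\ell/\delta\rceil$ random seeds and rejects if all outputs agree with those of $M$. This test is valid and always rejects $M$. ∎

### A.3 Proofs of Theorem 3.5 and Corollary 3.6

Expectations are under $\Pi$, and $\Pi_n$ denotes the empirical law.

**Step 1: Relative deviations.** We use the relative Vapnik–Chervonenkis inequalities [6, Theorem 5.1; 7]. For a class of sets with growth function $S$, each of the bounds
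$$\Pi(R)-\Pi_n(R)\le2\sqrt{\lambda\,\Pi(R)},\qquad\Pi_n(R)-\Pi(R)\le2\sqrt{\lambda\,\Pi_n(R)}$$
holds for all $R$ in the class, except with probability at most $4S(2n)e^{-n\lambda}$.

Take the products of two half-lines, counting $\mathbb R$ and $\emptyset$ as half-lines. Then $S(2n)\le16n^2$. Since $2\sqrt{\lambda x}\le\tau x+\lambda/\tau$, with probability at least $1-\beta$ we have, for all such $R$ and all $\tau$,
$$(1-\tau)\Pi(R)\le\Pi_n(R)+\lambda/\tau,\qquad(1-\tau)\Pi_n(R)\le\Pi(R)+\lambda/\tau. \tag{5}$$
We work on this event.

**Step 2: All monotone payoffs at once.** The function $\phi$ has oscillation at most $2\|z\|$, and
$$(\phi(x)-\phi(y))_+=\int\mathbf 1\{\phi(x)>s\}\,\mathbf 1\{\phi(y)\le s\}\,ds .$$
Also $k(y)=-z(y,y)\le\|z\|$, and $k=\Gamma(e^{(\alpha-1)T})$, where
$$\Gamma(s)=(\alpha-1)\big(s^{\alpha/(\alpha-1)}-1\big)-\alpha(s-1).$$
The function $\Gamma$ is strictly convex, with $\Gamma(1)=\Gamma'(1)=0$. As $T$ is monotone, each superlevel set of $k$ is a disjoint union of at most two half-lines.

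Thus $A_z$ and $B_z$ are nonnegative mixtures of indicators of the sets in Step 1. Their total weights are at most $2\|z\|$ and $4\|z\|$ respectively.

Let $G(z,\tau)$ be the expression in braces in Algorithm 1. Integrating (5) gives
$$(1-\tau)^2\,\mathbb EA_z-\frac{\mathbb EB_z}{(1-\tau)^2}-\frac{28\lambda\|z\|}\tau\ \le\ G(z,\tau)\ \le\ \mathbb Ez .$$
The right inequality proves $\widehat\Delta\le\Delta$. In the left one, use $(1-\tau)^2\ge1-2\tau$, $(1-\tau)^{-2}\le1+6\tau$ and $A_z=z+B_z$. This yields
$$G(z,\tau)\ge(1-2\tau)\,\mathbb Ez-8\tau\,\mathbb EB_z-28\lambda\|z\|/\tau. \tag{6}$$

**Step 3: A good payoff has a small negative part.** Fix $\delta\in(0,1/2)$ and put $J^*=\Delta^\delta_\uparrow$. This is finite by (3) and Lemma 3.3.

On $[0,\infty)\setminus\{1\}$, the ratio $\Gamma(\frac{1+s}2)/\Gamma(s)$ is continuous and less than $1/2$. It tends to $1/4$ at $1$ and to $2^{-\alpha/(\alpha-1)}$ at infinity. It is therefore at most $1/2-c_\alpha$ for some $c_\alpha>0$.

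Let $z$ be a monotone payoff with $J_\delta(z)\ge0$. Replace its critic $T$ by $T'$, where
$$e^{(\alpha-1)T'}=\tfrac12\big(1+e^{(\alpha-1)T}\big).$$
This halves $\phi$. The new monotone payoff therefore satisfies $z'\ge z/2+c_\alpha k$ pointwise. By Lemma 2.2, $\|z'\|\le\|z\|/2$. Hence
$$J^*\ge J_\delta(z')\ge\tfrac12J_\delta(z)+(1-\delta)c_\alpha\,\mathbb Ek .$$
So $\mathbb Ek\le K_\alpha J^*$, with $K_\alpha=2/c_\alpha$. The other term of $B_z$ vanishes unless $X<Y$. Consequently,
$$\mathbb EB_z\le K_\alpha J^*+2\pi\|z\|. \tag{7}$$
Since $\mathbb Ez\ge0$, the definition of $J_\delta$ also gives
$$\mathbb Ez\ge J_\delta(z)+\delta\|z\|. \tag{8}$$

**Step 4: Choosing $\tau$.** The zero critic shows that $\widehat\Delta\ge0$, so we may assume $\delta<1/2$. Let
$$\tau=\min\Big\{\frac\gamma{2+8K_\alpha},\ \sqrt{\lambda/\pi}\Big\}\le\frac14 .$$
For $z$ as in Step 3, substituting (7) and (8) into (6) gives
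$$G(z,\tau)\ge(1-2\tau)J_\delta(z)-8K_\alpha\tau J^*+\Big(\frac\delta2-16\pi\tau-\frac{28\lambda}\tau\Big)\|z\| .$$
By the choice of $\tau$,
$$16\pi\tau+28\lambda/\tau\le44\sqrt{\pi\lambda}+28(2+8K_\alpha)\lambda/\gamma .$$
This is at most $\delta/2$ when the constant $C_\alpha$ in the theorem is large enough. Letting $J_\delta(z)\to J^*$ gives $\widehat\Delta\ge(1-\gamma)J^*$, which proves Theorem 3.5.

**Step 5: The corollary.** Under its hypothesis, $J^*>0$ and $\delta<1/2$. Choose a monotone $z$ with $J_\delta(z)\ge(1-\gamma/2)J^*$. By (8), its gap satisfies $g\ge\gamma J^*/2+\delta\|z\|$. By (7),
$$\mathbb E|z|\le\mathbb Ez+2\,\mathbb EB_z\le g+(1+2K_\alpha)J^*+4\pi\|z\|\le g\Big(\frac{C_\alpha}\gamma+\frac{4\pi}\delta\Big).$$
Since $\operatorname{Var}z\le\|z\|\,\mathbb E|z|$ and $\|z\|\le g/\delta$, Theorem 3.2 gives the stated bound. ∎

### A.4 Proof of Theorem 4.2

In this proof, constants depend only on $\alpha$. We have $\log r(x)=\mu x$, $\Delta_0\asymp\Delta\asymp\mu^2$ and $\Delta-\Delta_0\asymp\gamma\mu^2$.

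**Step 1: A clipped critic.** Let $z_t$ be the forward payoff of $T(x)=\mu\max(-t,\min(x,t))$. Integrating the derivative in the proof of Lemma 2.2 from $T$ to $\log r$ gives
$$\Delta-\mathbb Ez_t\le C\mu^2\,\mathbb E\big[Y^2e^{\alpha|Y|}\mathbf 1\{|Y|>t\}\big]\le C\mu^2e^{-t^2/4}. \tag{9}$$
Take $t=C\sqrt{\log(1/\gamma)}$ with $C$ large, so that $g(z_t)\ge c\gamma\mu^2$. Since $\|z_t\|\le C\mu te^{\alpha\mu t}$,
$$\frac{\|z_t\|}{g(z_t)}\le\frac{Cte^{\alpha\mu t}}{\gamma\mu}.$$
If $\mu t\le1$, this is at most $Ct/(\gamma\mu)$. Otherwise it is at most $Ct^2e^{\alpha t}/\gamma\le C/\gamma^2$.

**Step 2: Variances.** Both $|u_T(x)|$ and $|v_T(x)|$ are at most $C\mu|x|e^{\alpha|x|}$. With fresh seeds, the variance of $z_t$ is therefore $O(\mu^2)$.

With replay, $|T(X)-T(Y)|\le\mu^2$. Hence
$$|z_t(X,Y)|\le|u_T(X)-u_T(Y)|+k(Y)\le C\mu^2(1+Y^2)e^{\alpha|Y|},$$
and the variance is $O(\mu^4)$. Proposition 3.1 now gives both upper bounds.

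**Step 3: Two-point lower bounds.** For fresh seeds, the Gaussians with means $\pm\mu\sqrt{1-\gamma}/2$ and unit variance satisfy the claim. Their product has $1-\mathrm{BC}\le\gamma^2\mu^2/16$ with $P\times Q$.

For replay, keep the means and raise the variance of the shared noise to $1/(1-\gamma)$. This implementation is private. Each pair is still determined by $Y$, and $\mathrm{BC}^4=1-\gamma^2/(2-\gamma)^2$. Thus $1-\mathrm{BC}\le\gamma^2$.

Lemma 2.3 gives $N_{\rm fresh}\ge c\ell/(\gamma\mu)^2$ and $N_{\rm rep}\ge c\ell/\gamma^2$.

**Step 4: The contamination level.** Let $0<\delta<\delta^*$. By symmetry, the levels in Lemma 3.3 are $b=1/a=e^{\mu t}$ for some $t>0$. With $\bar\Phi$ denoting the standard normal tail,
$$2\delta\ge\frac\delta{1-\delta}=\mathbb E\big(e^{\mu(Y-t)}-1\big)_+\ge\mu\,\bar\Phi(t+2).$$
The payoff of that lemma has $\|z\|\ge\alpha(\alpha-1)\mu t$. It also satisfies $\Delta_0<\Delta^\delta\le\Delta-\delta\|z\|$. Therefore
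$$\delta\le C\gamma\mu/t,\qquad t\,\bar\Phi(t+2)\le C\gamma .$$

The pair attaining $\Delta^\delta$ has log-ratio at most $\mu t$ in absolute value. If $t\le1$, this gives $\Delta^\delta\le C\mu^2t^2$. Since $\Delta^\delta>\Delta_0\ge c\mu^2$, we have $t\ge c$ in all cases. So $\bar\Phi(t+2)\le C\gamma$, and these two facts imply $t\ge c\sqrt{\log(1/\gamma)}$.

It follows that $\delta^*\le C\gamma\mu/\sqrt{\log(1/\gamma)}$. Theorem 3.4 gives the remaining lower bound for $N_{\rm ctl}$, and hence for $N_{\rm rep}$.

**Step 5: Algorithm 1.** For $\gamma=1/2$, convexity gives $\Delta_0\le\Delta/2$. By (9), a constant $t$ makes $\mathbb Ez_t\ge0.9\Delta$, with $\|z_t\|\le C\mu$. Hence $\Delta_\uparrow^\delta\ge J_\delta(z_t)\ge0.8\Delta$ for all $\delta\le c\mu$.

Apply Theorem 3.5 with $\pi=0$ and its parameter $\gamma$ equal to $1/4$. Once $n/\log(n/\beta)\ge C/\mu$, it gives $\widehat\Delta\ge0.6\Delta>\Delta_0$ with probability at least $1-\beta$. ∎
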